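\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smc}{\mathrm{sc}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Thermodynamic Limit of the Sherrington-Kirkpatrick Model
at Extensive Negative Replica Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Sherrington-Kirkpatrick model with Ising spins and Gaussian
couplings, at any temperature, zero included. In zero field we extend the
Guerra-Toninelli limit theorem from the quenched average to all negative
moments of the partition function, uniformly in their order, which may grow
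arbitrarily with the size $N$. In any field we find the exact rate, on the
scale $N^2$, of the probability that the free energy or the ground state
energy per site exceeds a given level. Both limits are given by a convex
variational principle for the spectrum of the coupling matrix. It involves
the pressure of orthogonally invariant Ising models, whose existence we take
from recent work. The proof transports the Gaussian disorder onto the rare
event, and shows that averaging the transport over all rotations cannot
increase the limiting pressure.
\end{abstract}

\section{Introduction}

The purpose of this paper is to extend the theorem of Guerra and Toninelli
\cite{GT}, on the thermodynamic limit of the Sherrington-Kirkpatrick (SK)
model, from typical samples of the disorder to samples whose probability is
as small as $\exp(-cN^2)$. We treat Ising spins with Gaussian two-body
couplings, at every inverse temperature $0<\beta\le\infty$.

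Let $X_N$ be minus the free energy per site. It is shown in \cite{GT} that
$EX_N$ converges, and that $X_N$ converges almost surely because its
deviations have probability at most $\exp(-cN)$. We prove that, in zero field,
\begin{equation}\label{intro1}
-\frac1{nN}\log E\,e^{-nNX_N}
=\min_\psi\Big\{\cP(\psi)+\frac Nn\,I(\psi)\Big\}+o(1)
\end{equation}
\emph{uniformly in} $n>0$. Here $\psi$ is a deformation of the spectrum of
the coupling matrix, $I(\psi)$ is its explicit entropic cost, and $\cP(\psi)$
is the limit of $X_N$ for the deformed matrix. The replica number is
$-n/\beta$, and the quenched average is the endpoint $n\downarrow0$. We also
prove that, in any uniform field and for every $x>\beta^{-1}\log2$,
\begin{equation}\label{intro2}
\lim_{N\to\infty}\frac1{N^2}\log\PP(X_N\le x)
=-\min\{I(\psi):\cP(\psi)\le x\}.
\end{equation}

The quenched limit is by now well understood. It is given by the Parisi
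formula \cite{guerra,talaP}, for which there are quantitative versions
\cite{AL}, and it exists also for non-convex vector models \cite{Ho,CHI}.
Deviations of $X_N$ upwards occur on the scale $N$, see \cite{talaLD,CGKLM}.
That a negative replica number does not change the limit in zero field was
conjectured in \cite{DFM}, and studied rigorously in \cite{talaLD,chen}. The
regime where $n$ is proportional to $N$ was analyzed by Parisi and Rizzo
\cite{PR}, through a non-rigorous loop expansion for small $n/N$. Its
difficulty is that the replica overlap matrix has of order $N^2$ entries, so
that the usual saddle point is not available. For the ground state of the
spherical SK model the problem concerns only the largest eigenvalue, and is
solved \cite{BG,DM}. For spherical mixed models, bounds of order
$\exp(-cN^2)$, without the sharp constant, are due to Huang and Sellke
\cite{HS}. For Ising spins at all temperatures we know of no earlier proof
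that the limits on this scale exist, and of no earlier formula for them.

With Ising spins the free energy depends on the eigenvectors of the coupling
matrix, and at a cost $\exp(-cN^2)$ these can be made very atypical. Our main
point is that nothing is gained by doing so. We write the conditioned
disorder as the image of a Gaussian matrix under an optimal transport map,
and average this map over the orthogonal group. The entropic cost goes down,
by convexity. We then show that the mean of $X_N$ does not go up, in the
limit, although rotations are not symmetries of the model. This leaves us
with orthogonally invariant ensembles, whose quenched pressure converges by a
recent theorem \cite{OI}.

Several tools are borrowed. We use the displacement convexity of McCann
\cite{mccann} and the contraction theorem of Caffarelli \cite{caff}. Our
overlap estimates adapt the quadratic coupling arguments of Guerra and
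Toninelli \cite{GTq} and of Lata{\l}a \cite[Section 1.4]{talabook}, and the
interpolation for disorder chaos of Chatterjee \cite{chat}. That many nearly
orthogonal good states force deviations onto the scale $N^2$ is an idea of
\cite{HS}. The analytic continuation in Section 4 follows Stein \cite{stein}.

Section 2 introduces the model and the variational principle, and states the
results that we quote. The main theorems are derived in Section 3, from a
comparison inequality which is proved in Section 4. Section 5 extends them to
an external field and to dependent couplings, and Section 6 collects some
final comments.

\section{The model and its spectral deformations}

For $\sigma\in\{-1,1\}^N$ and independent unit Gaussians $J_{ij}$, put
$$
H_N(\sigma,h,J)=-\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j
-h\sum_i\sigma_i,\qquad
X_N(h)=\frac1{\beta N}\log\sum_\sigma e^{-\beta H_N}.
$$
For $\beta=\infty$ we put $X_N(h)=-N^{-1}\min_\sigma H_N$. The value at
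$\beta$ exceeds the value at $\infty$ by an amount between $0$ and
$x_0=\beta^{-1}\log2$. Define
$$
A_N(n,h)=-\frac1{nN}\log E\,e^{-nNX_N(h)}\quad(n>0),\qquad
A_N(0,h)=EX_N(h).
$$
This is a nonincreasing function of $n$. By \cite{GT}, $A_N(0,h)$ has a
limit, which we call $a(h)$.

On real symmetric $N\times N$ matrices we use the scalar product
$M\cdot M'=\tr MM'$, its norm $|M|$, and the operator norm $\|M\|$. Gradients
and Lipschitz constants refer to $|\cdot|$. Let $G$ be the symmetric matrix
with $G_{ij}=J_{ij}/\sqrt N$ for $i<j$, completed by an independent centered
Gaussian diagonal of variance $2/N$. Its law $\gamma$ has density
proportional to $\exp(-N|G|^2/4)$. Then $X_N(0)=F(G)$, where
$$
F(M)=\frac1{\beta N}\log\sum_\sigma
\exp\frac\beta2(\sigma\cdot M\sigma-\tr M),
$$
with the obvious meaning at $\beta=\infty$. The function $F$ is convex, does
not depend on the diagonal, and is invariant under conjugation by signed
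permutation matrices. Moreover,
$$
F(M)\ge F(0)=x_0,\qquad |F(M)-F(M')|\le\|M-M'\|.
$$

By Gaussian concentration, a $1$-Lipschitz function of $G$ is sub-Gaussian
around its mean, with variance parameter $2/N$. In particular, the eigenvalues
$\lambda_1<\dots<\lambda_N$ of $G$ and their means $\ell_i$ satisfy
$E\max_i|\lambda_i-\ell_i|^2\to0$. Their empirical laws tend to the
semicircle law $\smc$ on $[-2,2]$, and $\ell_N=-\ell_1\to2$.

Let $\cC$ be the set of nondecreasing $1$-Lipschitz functions $\psi$ on
$[-2,2]$ with $\int\psi\,d\smc=0$, extended to $\R$ by constants. It is
convex, and compact in the uniform norm. We denote by $\iota\in\cC$ the
identity of $[-2,2]$.

We quote the main theorem of \cite{OI}. \emph{Let $D_N$ be deterministic
diagonal matrices whose empirical spectral laws tend to a compactly supported
law $\mu$, and whose extreme eigenvalues tend to the edges of its support. If
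$O$ is Haar distributed on the orthogonal group, then
$$
\frac1NE\log\Big(2^{-N}\sum_\sigma\exp\tfrac12\,\sigma\cdot O^TD_NO\sigma\Big)
$$
converges to a limit $\mathcal F(\mu)$.} That paper also gives an explicit
formula of Parisi type for $\mathcal F$, which our proofs do not need. Taking
$D_N=\mathrm{diag}(\beta\psi(\ell_i))$, we see that
\begin{equation}\label{P}
\cP(\psi)=\lim_{N\to\infty}EF(\psi(G))
\end{equation}
exists for $\psi\in\cC$, where $\psi(G)$ is defined by functional calculus.
It equals $x_0+\mathcal F(\mu)/\beta$, with $\mu$ the image of $\smc$ under
$\beta\psi$. The limit (\ref{P}) exists at $\beta=\infty$ too, by uniform
approximation. The functional $\cP$ is convex and continuous, with
$\cP\ge\cP(0)=x_0$ and $\cP(\iota)=a(0)$.

The cost of a deformation is
$$
I(\psi)=\frac14\int(\psi(t)^2-t^2)\,\smc(dt)
-\frac12\iint\log\frac{\psi(t)-\psi(t')}{t-t'}\,\smc(dt)\,\smc(dt').
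$$
This is the rate function of \cite{BG}, evaluated at the image of $\smc$
under $\psi$. It is lower semicontinuous on $\cC$, and strictly convex where
it is finite. The double integral of the difference quotient itself equals
$\int t\psi\,d\smc$. Hence $\log v\le v-1$ gives
$I(\psi)\ge\frac14\int(\psi-t)^2d\smc$, and $I$ vanishes only at $\iota$.
For $x>x_0$ and $s>0$ put
\begin{equation}\label{JA}
\cJ(x)=\min\{I(\psi):\psi\in\cC,\ \cP(\psi)\le x\},\qquad
A(s)=\min_{\psi\in\cC}\Big\{\cP(\psi)+\frac{I(\psi)}s\Big\},
\end{equation}
and $A(0)=a(0)$. Testing with small multiples of $\iota$ shows that $\cJ$ is
finite, and that $A(s)\to x_0$ as $s\to\infty$. The first minimum is attained
at a unique $\psi_x$. The function $\cJ$ is convex, hence continuous, and it
is positive exactly when $x<a(0)$. The function $A$ is concave in $1/s$, hence
continuous for $s>0$. It is continuous at $0$ as well, because its minimizers
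satisfy $I\le s(a(0)-x_0)$, and so tend to $\iota$.

Finally, we need two facts about transport. First, \emph{if $K$ is closed and
convex, with $\gamma(K)>0$, there is a unique gradient of a convex function
that carries $\gamma$ to $\gamma(\cdot\,|K)$, and it is $1$-Lipschitz}
\cite{brenier,caff}. Second, for a Lipschitz gradient $S$ of a convex
function, put
$$
\cH(S)=E\Big[\frac N4\big(|S(G)|^2-|G|^2\big)-\log\det\nabla S(G)\Big].
$$
\emph{If the law $\nu$ of $S(G)$ has a density, then $\cH(S)$ equals the
relative entropy $D(\nu|\gamma)$}, by the change of variables formula
\cite{mccann}.

Throughout, $c$ and $C$ denote positive constants that do not depend on $N$.

\section{Control of the limit on the scale $N^2$}

In this Section $h=0$. We fix $x>x_0$ and estimate the measure of the convex
set $K=\{F\le x\}$, by looking for the cheapest map that sends $G$ into $K$.

Call a map $S$ \emph{equivariant} if $S(OMO^T)=OS(M)O^T$ for all orthogonal
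$O$. If $M$ is diagonal, then $S(M)$ commutes with the diagonal sign matrices,
and is diagonal too. Thus the eigenvectors of $G$ are eigenvectors of $S(G)$.
Let $t_i$ be the eigenvalue of $S(G)$ that corresponds to $\lambda_i$.
Differentiating with respect to $O$, we see that the numbers
\begin{equation}\label{ratios}
\frac{t_i-t_j}{\lambda_i-\lambda_j},\qquad i<j,
\end{equation}
are all but $N$ of the eigenvalues of $\nabla S(G)$, wherever this derivative
exists.

We begin with the lower bound on $\gamma(K)$. Take $0<\theta<1$, so that
$\cP(\theta\psi_x)\le\theta x+(1-\theta)x_0<x$, and let
$S(M)=\theta\psi_x(M)+\eps M$. This is the gradient of a convex function, and
$\eps\le\nabla S\le1+\eps$. For small $\eps>0$, (\ref{P}) and concentration
show that the law $\nu$ of $S(G)$ satisfies $\nu(K)\to1$. By (\ref{ratios})
and the semicircle law,
$$
\limsup N^{-2}\cH(S)\le I(\theta\psi_x)+C\eps .
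$$
Now use $D(\nu|\gamma)\ge-\nu(K)\log\gamma(K)-\log2$, and let $\eps\to0$ and
$\theta\to1$. The result is
\begin{equation}\label{lower}
\limsup_{N\to\infty}\,-N^{-2}\log\gamma(K)\le\cJ(x).
\end{equation}

For the opposite bound, let $T$ be the gradient of a convex function that
carries $\gamma$ to $\gamma(\cdot\,|K)$. Then $\cH(T)=-\log\gamma(K)$. Since
$K$ is invariant under sign conjugations and does not constrain the diagonal,
$ET(G)=0$. Concentration of $v\cdot T(G)v$, for $v$ in a $1/4$-net of the unit
sphere, therefore gives
\begin{equation}\label{moments}
\sup_NE\|T(G)\|^r<\infty\quad\text{for every }1\le r<\infty.
\end{equation}
The map $T$ has no reason to be equivariant. We replace it by its Haar average
\begin{equation}\label{avg}
\bar T(M)=\int O^T\,T(OMO^T)\,O\;dO .
\end{equation}
This is again a $1$-Lipschitz gradient of a convex function. The operation
(\ref{avg}) is the orthogonal projection of $L^2(\gamma)$ onto equivariant
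maps. As $-\log\det$ is convex, we obtain
\begin{equation}\label{gain}
\cH(T)\ge\cH(\bar T)+\frac N4E|T-\bar T|^2 .
\end{equation}

For $\bar T$ the ratios (\ref{ratios}) lie in $[0,1]$. So the $t_i$ are the
ordered eigenvalues of $\bar T(G)$, they are $1$-Lipschitz functions of $G$,
and $0\le Et_{i+1}-Et_i\le\ell_{i+1}-\ell_i$. Let $\psi^{(N)}$ interpolate
linearly between the points $(\ell_i,Et_i)$, and be constant beyond them. It
is nondecreasing and $1$-Lipschitz, and bounded uniformly in $N$ by
(\ref{moments}). Moreover,
$$
\|\bar T(G)-\psi^{(N)}(G)\|\le\max_i|t_i-Et_i|+\max_i|\lambda_i-\ell_i|,
$$
which tends to zero in $L^2$. Along a subsequence, $\psi^{(N)}$ converges
uniformly to some $\psi$. This limit is in $\cC$, because
$E\tr\bar T=E\tr T=0$.

All eigenvalues of $\nabla\bar T$ are at most one. Hence, for every $\eps>0$,
$$
-\log\det\nabla\bar T\ge\sum_{i<j:\ \lambda_j-\lambda_i>\eps}
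\min\Big(\frac1\eps,\,-\log\frac{t_i-t_j}{\lambda_i-\lambda_j}\Big).
$$
Divide by $N^2$, pass to the limit with the semicircle law, and let
$\eps\downarrow0$ by monotone convergence. We find
$\liminf N^{-2}\cH(\bar T)\ge I(\psi)$. Together with (\ref{gain}), this
proves the following.

\begin{lemma}\label{transport}
Every sequence of sizes has a subsequence along which, for some $\psi\in\cC$,
we have $E\|\bar T(G)-\psi(G)\|^2\to0$ and
$$
\liminf\Big(-\frac{\log\gamma(K)}{N^2}-\frac{E|T-\bar T|^2}{4N}\Big)\ge I(\psi).
$$
\end{lemma}

It remains to see that $\psi$ obeys the constraint in (\ref{JA}). If $F$ were
rotation invariant, Jensen's inequality would give this at once. The next
Lemma, proved in Section 4, says that the conclusion survives for Ising spins.

\begin{lemma}\label{comparison}
Let $0<\beta\le\infty$ and $\psi\in\cC$. Along a sequence of sizes, let $T$ be
measurable maps on symmetric matrices that satisfy (\ref{moments}) and
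$E\|\bar T(G)-\psi(G)\|\to0$. Then $\liminf EF(T(G))\ge\cP(\psi)$.
\end{lemma}

In our case $F(T(G))\le x$. Thus $\cP(\psi)\le x$, and $I(\psi)\ge\cJ(x)$.
Combining Lemma \ref{transport} with (\ref{lower}), we reach the first main
result.

\begin{theorem}\label{tail}
For $0<\beta\le\infty$ and $x>x_0$,
$$
\lim_{N\to\infty}\frac1{N^2}\log\PP(X_N(0)\le x)=-\cJ(x).
$$
The rate $\cJ$ is finite and convex, and it is positive exactly for $x<a(0)$.
\end{theorem}

We turn to the moments. Fix $s>0$. The mean of $\exp(-sN^2X_N(0))$ is at least
$e^{-sN^2x}\,\PP(X_N(0)\le x)$, for each $x>x_0$. For an upper bound, cover
$[x_0,a(0)]$ by finitely many short intervals, and apply Theorem \ref{tail} at
their right endpoints. Values above $a(0)$ contribute at most
$e^{-sN^2a(0)}$. It follows that
$$
\lim_{N\to\infty}A_N(sN,0)=\inf_{x>x_0}\{x+\cJ(x)/s\}=A(s).
$$
We also have $A_N(0,0)\to A(0)$. The functions $s\mapsto A_N(sN,0)$ are
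nonincreasing and at least $x_0$. Their limit is continuous on $[0,\infty)$
and tends to $x_0$ at infinity. The convergence is therefore uniform, and we
have the announced extension of \cite{GT}.

\begin{theorem}\label{limit}
For $0<\beta\le\infty$, in zero field,
$$
\lim_{N\to\infty}\ \sup_{n\ge0}\ \big|A_N(n,0)-A(n/N)\big|=0 .
$$
\end{theorem}

In particular, every $n=o(N)$ gives the quenched value $a(0)$. The argument
also describes the samples that produce a deviation.

\begin{theorem}\label{structure}
Let $0<\beta\le\infty$ and $x>x_0$. A matrix $G_x$ with law
$\gamma(\cdot\,|F\le x)$ can be coupled to a matrix $G$ with law $\gamma$ so
that
$$
N^{-1}E|G_x-\psi_x(G)|^2\to0 .
$$
In particular, the empirical spectral law of $G_x$ tends in probability to
the image of the semicircle law under $\psi_x$.
\end{theorem}

To prove it, take $G_x=T(G)$. Along any subsequence given by Lemma
\ref{transport}, Theorem \ref{tail} yields
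$\cJ(x)\ge I(\psi)+\limsup E|T-\bar T|^2/4N$, while $\cP(\psi)\le x$. This
forces $\psi=\psi_x$ and $E|T-\bar T|^2=o(N)$, which gives the first claim.
The second follows from the Hoffman-Wielandt inequality.

\section{Proof of the comparison inequality}

The variation of $F$ is governed by the matrix of correlations
$\med{\sigma_i\sigma_j}$. We will show that such a matrix becomes
asymptotically equivariant once it is averaged over a small perturbation of
the disorder. It then cannot distinguish $T$ from $\bar T$. We prove this for
a class of models in which every derivative with respect to a coupling is
bounded, and afterwards approximate the model with couplings $\psi(G)$ within
this class.

Let $G'=\rho G+\sqrt{1-\rho^2}\,G''$, with $G''$ an independent copy of $G$.
If $f=\sum_kf_k$ is the Hermite expansion of a vector valued function of $G$,
we write
$$
P_\rho f(G)=E[f(G')|G]=\sum_k\rho^kf_k(G).
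$$
For symmetric matrix functions of $G$ we put $(Y,W)=N^{-1}E\tr YW$ and
$\|Y\|_q^q=N^{-1}E\tr(Y^2)^{q/2}$. For vectors we put
$v\odot w=(vw^T+wv^T)/2$, so that
\begin{equation}\label{odot}
(v\odot w)\cdot(v'\odot w')
=\tfrac12\big[(v\cdot v')(w\cdot w')+(v\cdot w')(w\cdot v')\big].
\end{equation}

\subsection{Regular models}

A \emph{regular model} has spins $\tau_i\in\{-1,1\}\times[-L,L]^d$, with the
product of counting and Lebesgue measure as reference measure. We also view a
configuration as $d+1$ vectors $\tau^0,\dots,\tau^d$ of $\R^N$, and write
$\sigma=\tau^0$. The Gibbs measure $\med\cdot_G$ has density proportional to
$e^U$, where
$$
U(\tau,G)=\sum_i\phi(\tau_i,y_i),\qquad y_i=\sum_jG_{ij}\tau_j\in\R^{d+1}.
$$
We require that $\phi(-s,-y)=\phi(s,y)$, and that $\phi$ and each of its
derivatives in $y$ be continuous and bounded. The data $d,L,\phi$ do not
depend on $N$. Let $V(G)=\med{\sigma\sigma^T}_G$.

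\begin{lemma}\label{low}
In a regular model, $\|V_k-\overline{V_k}\|_2^2\le C_k/N$ for every $k$.
\end{lemma}

\begin{proof}
Regard $\Theta=E\nabla^kV$ as a tensor with $2k+2$ indices in
$\{1,\dots,N\}$. Its entries are means of derivatives of the $V_{ij}$ in
directions $e_l\odot e_m$. Such a direction changes only $y_l$ and $y_m$, at a
bounded rate. So the entries of $\Theta$ are bounded by a constant $C_k$.

The Hermite component $V_k$ is determined linearly by $\Theta$, in a way that
commutes with rotations, and $E|V_k|^2=(2/N)^k|\Theta|^2/k!$. Hence
$$
\|V_k-\overline{V_k}\|_2^2=\frac1{N\,k!}\Big(\frac2N\Big)^k
\min_{\Theta'}|\Theta-\Theta'|^2,
$$
where $\Theta'$ runs over rotation invariant tensors.

Now $\Theta$ is invariant under signed permutations. An entry depends only on
the partition of the $2k+2$ positions according to equality of the indices,
and it vanishes unless all blocks are even. For a pairing $\pi$, let $b_\pi$
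be the corresponding entry, and let $\delta_\pi$ be the product of the
Kronecker symbols of its pairs. The tensor $\Theta'=\sum_\pi b_\pi\delta_\pi$
is rotation invariant and has bounded entries. It agrees with $\Theta$ when
the partition has an odd block or is a pairing. The other entries involve at
most $k$ distinct indices, so $|\Theta-\Theta'|^2\le C_kN^k$.
\end{proof}

To handle high degrees we need a bound on overlaps. Sample $\tau$ from
$\med\cdot_G$ and $\tau'$ from $\med\cdot_{G'}$, independently given $G,G'$.
Let $E_\rho$ be the average over both spins and disorder, and let
$R=\sigma\cdot\sigma'/N$.

\begin{lemma}\label{chaos}
In a regular model there are $0<\rho_0<1$ and $C$ such that
$E_{\rho_0}R^{2r}\le(Cr/N)^r$ for all integers $N,r\ge1$.
\end{lemma}

\begin{proof}
Put $u^a_i=\partial_{y^a}\phi(\tau_i,y_i)$, so that
$\nabla U=\sum_au^a\odot\tau^a$. Let $v$ run over the $2d+2$ vectors
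$\tau^a,u^a$, and $v'$ over their analogues for $(\tau',G')$. All have bounded
entries. Define
$$
R_{vv'}=\frac{v\cdot v'}N,\qquad Q=Q(\tau,\tau')=\sum_{v,v'}R_{vv'}^2,\qquad
\Psi(\rho,\kappa)=E_\rho\,e^{\kappa NQ},
$$
for $0\le\kappa\le1$. Write $\nabla'$ for the gradient in $G'$, and let
$\tilde\tau,\tilde\tau'$ be further replicas of the two systems. Gaussian
integration by parts gives
$$
\partial_\rho\Psi=\frac2NE_\rho\,e^{\kappa NQ}
\big(\Delta\cdot\Delta'+\kappa N\,\nabla\cdot\nabla'Q\big),
$$
where $\Delta=\nabla U(\tau)-\nabla U(\tilde\tau)+\kappa N\nabla Q$, and
$\Delta'$ is defined in the same way for the second system.

We have $\nabla R_{vv'}=N^{-1}\sum_bw^b\odot\tau^b$, where $w^b=0$ if
$v=\tau^a$, and $w^b_i=v'_i\,\partial_{y^a}\partial_{y^b}\phi(\tau_i,y_i)$ if
$v=u^a$. The $w^b$ have bounded entries. Likewise,
$\nabla\cdot\nabla'R_{vv'}$ is an average over $i$ of bounded linear
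combinations of the numbers $(e_i\odot\tau^b)\cdot(e_i\odot\tau'^{\,b'})$. It
is therefore $O(1+N\sqrt Q)$. From (\ref{odot}) we get
\begin{align*}
|\nabla U(\tilde\tau)\cdot\nabla'U(\tilde\tau')|
&\le CN^2Q(\tilde\tau,\tilde\tau'),&
|\nabla Q\cdot\nabla'Q|&\le CQ,\\
|\nabla U(\tilde\tau)\cdot\nabla'Q|
&\le CN\sqrt{Q\,Q(\tilde\tau,\tau')},&
|\nabla\cdot\nabla'Q|&\le C(1+NQ).
\end{align*}
The same bounds hold with the two systems exchanged, or with either tilde
removed. Each mixed pair, such as $(\tilde\tau,\tau')$, has the law of
$(\tau,\tau')$ given the disorder. H\"older's inequality, applied to each term
of the exponential series, then gives
$E_\rho\,Q(\tilde\tau,\tau')e^{\kappa NQ}\le E_\rho\,Qe^{\kappa NQ}$, and
similarly for the other pairs. Altogether, for some $C_1\ge1$,
$$
\partial_\rho\Psi\le C_1(\Psi+\partial_\kappa\Psi).
$$

At $\rho=0$ we may conjugate $G'$ by independent random signs, and multiply
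the $\tau'_i$ by the same signs, without changing the joint law. Each $v'_i$
is then multiplied by the $i$-th sign. So $NR_{vv'}$ is conditionally a sum of
independent bounded centered terms, and $\Psi(0,\kappa_0)\le C$ for a small
$\kappa_0\in(0,1]$. The function
$e^{-C_1\rho}\Psi(\rho,\kappa_0-C_1\rho)$ is nonincreasing. At
$\rho_0=\kappa_0/2C_1$ we obtain $E_{\rho_0}\exp(\kappa_0NR^2/2)\le C$, and
the moment bound follows.
\end{proof}

This estimate at weak correlation controls the spectrum of $P_\rho V$ for
$\rho$ arbitrarily close to one.

\begin{lemma}\label{Lq}
In a regular model, for every $\rho\in(\sqrt{\rho_0},1)$ there is $q\in(1,2)$
such that $\sup_N\|P_\rho V\|_q<\infty$.
\end{lemma}

\begin{proof}
Let $\hat\sigma=\sigma/\sqrt N$. Expanding $\med{\hat\sigma^{\otimes2r}}_G$ in
Hermite polynomials shows that $E_\rho R^{2r}$ is a power series in $\rho$
with nonnegative coefficients, of sum at most one. Write $\rho^2=\rho_0^\alpha$
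with $0<\alpha<1$. By H\"older's inequality and Lemma \ref{chaos},
\begin{equation}\label{holder}
E_{\rho^2}R^{2r}\le(E_{\rho_0}R^{2r})^\alpha\le(Cr/N)^{\alpha r}.
\end{equation}

Let $m_G$ be the law of $\sigma$ under $\med\cdot_{G'}$, averaged over $G'$
given $G$, at correlation $\rho$. Then $P_\rho V=m_G(\sigma\sigma^T)$, and
$E\,m_G^{\otimes2}(R^{2r})=E_{\rho^2}R^{2r}$. Let $g_1\ge\dots\ge g_N\ge0$ be
the eigenvalues of $P_\rho V$, and let $\Pi$ project onto the first $r$
eigenvectors. Let $\Pi_r$ project onto the $r$-th symmetric tensor power of
the range of $\Pi$. Its rank is $\binom{2r-1}r\le4^r$. By the inequalities of
Jensen and Cauchy-Schwarz,
$$
\Big(\frac{rg_r}N\Big)^r\le m_G\big(|\Pi\hat\sigma|^{2r}\big)
=\tr\Big[\Pi_r\,m_G\big((\hat\sigma\hat\sigma^T)^{\otimes r}\big)\Big]
\le2^r\,\big(m_G^{\otimes2}(R^{2r})\big)^{1/2}.
$$
Squaring, averaging and using (\ref{holder}), we find
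$(Eg_r^{2r})^{1/2r}\le C(N/r)^{1-\alpha/2}$. For $q\le2$ this gives
$$
\|P_\rho V\|_q^q\le\frac CN\sum_{r=1}^N(N/r)^{q(1-\alpha/2)},
$$
which is bounded as soon as $q(1-\alpha/2)<1$.
\end{proof}

\begin{lemma}\label{blind}
In a regular model, for every $0<\rho<1$ and all maps $T$ satisfying
(\ref{moments}), we have $(P_\rho V,T-\bar T)\to0$.
\end{lemma}

\begin{proof}
Put $W=T-\bar T$. For each finite $r$, $\|W\|_r$ is bounded in $N$. By Lemma
\ref{low}, $(V_k,W)=(V_k-\overline{V_k},T)\to0$ for every $k$. By Lemma
\ref{chaos},
$$
\sum_k\rho_0^k\|V_k\|_2^2=N\,E_{\rho_0}R^2\le C .
$$
Dominated convergence in $\sum_k\rho^k(V_k,W)$ proves the claim for
$\rho<\sqrt{\rho_0}$.

For general $\rho$, choose $\rho_1<1$ larger than $\rho$ and $\sqrt{\rho_0}$.
Put $Y=P_{\rho_1}V$, and take $q$ from Lemma \ref{Lq}, with conjugate exponent
$q'$. The functions
$$
f_N(z)=(P_{e^{-z}}Y,W)=\sum_ke^{-kz}(Y_k,W)
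$$
are holomorphic for $\mathrm{Re}\,z>0$, and tend to zero for large real $z$.
Let $\vartheta=2/q'\in(0,1)$. By Vitali's theorem it suffices to bound them,
uniformly in $N$, on the sector $|\arg z|<\pi\vartheta/2$. Indeed, we can then
take $e^{-z}=\rho/\rho_1$.

Write $z=te^{i\omega\vartheta}$, with $t>0$ and $|\omega|<\pi/2$. On the strip
$0\le\mathrm{Re}\,\zeta\le1$ consider
$$
\Phi(\zeta)=\Big(P_{\exp(-te^{i\omega\zeta})}\,Y^{q(1-\zeta/2)},\
\mathrm{sgn}(W)\,(W^2)^{q'\zeta/4}\Big).
$$
Here the pairing is extended bilinearly, and powers vanish on kernels. For
fixed $N$ this function is bounded and continuous on the strip, and
holomorphic inside. Also $\Phi(\vartheta)=f_N(z)$. For $\mathrm{Re}\,\zeta=0$
the operator $P$ is an average that preserves $\gamma$, and the second factor
has operator norm at most one. So $|\Phi|\le\|Y\|_q^q$ there. For
$\mathrm{Re}\,\zeta=1$ the operator $P$ is a contraction of $L^2$, so
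$|\Phi|\le\|Y\|_q^{q/2}\|W\|_{q'}^{q'/2}$. The three lines theorem gives the
required bound.
\end{proof}

\subsection{Approximation by a regular model}

Let $\pi_M$ be the probability on $\{-1,1\}^N$ proportional to
$\exp(\beta\,\sigma\cdot M\sigma/2)$.

\begin{lemma}\label{approx}
For $0<\beta<\infty$, $\psi\in\cC$ and $\delta>0$, there is a regular model
whose $\sigma$-marginal $\mu_G$ satisfies
$\limsup N^{-1}E\,D(\mu_G|\pi_{\psi(G)})\le3\delta$.
\end{lemma}

\begin{proof}
Since $\psi$ is bounded, this relative entropy is always $O(N)$. We may
therefore discard events of vanishing probability, and in particular assume
$\|G\|\le3$.

\medskip\noindent\emph{Step 1: auxiliary spins.}
Let $p(t)=\sum_{a=0}^dc_at^a$, with $d\ge1$, approximate $\psi$ uniformly on
$[-3,3]$. For $\tau_i\in\{-1,1\}\times\R^d$ and $\eta>0$, put
\begin{equation}\label{U0}
U_0(\tau,G)=\frac\beta2\sum_{a=0}^dc_a\,\tau^0\cdot\tau^a
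-\frac1{2\eta^2}\sum_{a=1}^d|\tau^a-G\tau^{a-1}|^2 .
\end{equation}
Let $Z_0$ and $\nu_0$ be the partition function and the Gibbs measure of the
weight $e^{U_0}$. In the variables $\xi^a=(\tau^a-G\tau^{a-1})/\eta$,
$$
U_0=\frac\beta2\,\sigma\cdot p(G)\sigma
+\sum_{a=1}^d\Big(\eta\,\xi^a\cdot p_a(G)\sigma-\frac12|\xi^a|^2\Big),\qquad
p_a(t)=\frac\beta2\sum_{b\ge a}c_bt^{b-a}.
$$
Integrating out $\xi$ adds $O(\eta^2N)$ to the first term, up to a constant.
We fix first $p$ and then $\eta$ so that the $\sigma$-marginal of $\nu_0$ is
at most $e^{\delta N}\pi_{\psi(G)}$. Given $\sigma$, the vector $\xi$ is
Gaussian, with unit covariance and mean of norm $O(\sqrt N)$. Hence
$\nu_0(|\tau|\le C_0\sqrt N)\ge1/2$, for some $C_0\ge2$.

\medskip\noindent\emph{Step 2: bounded spins.}
Let $Z_L$ be the part of $Z_0$ where all $|\tau_i^a|\le L$. We claim that, for
some $L$ and all large $N$,
\begin{equation}\label{box}
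E\big[\mathbf 1_{\|G\|\le3}\log(Z_0/Z_L)\big]\le\delta N .
\end{equation}
Since $Z_0\ge Z_L$, we may drop the indicator and evaluate all partition
functions at the projection $\hat G$ of $G$ onto the convex set
$\{\|M\|\le3\}$. This projection is $1$-Lipschitz and equivariant. Take
$\eps>0$ small and $m=\lceil\eps N\rceil$. In this step constants do not
depend on $\eps$. Note that (\ref{U0}) makes sense for real $\tau^0$, and is
$C\sqrt N$-Lipschitz in $\tau$ on balls of radius $O(\sqrt N)$.

Let $B$ be a set of $m$ sites, and let $z\in(\R^d)^B$ satisfy
$|z|\le2C_0\sqrt N$. Freeze $\tau_i=(0,z_i)$ for $i\in B$. Let $Z_{B,z}$ be the
integral of $e^{U_0}$ over the other spins, subject to
$$
|\tau_i|\le C_0/\sqrt\eps\quad(i\notin B),\qquad
\sum_{i\notin B}|\tau_i|^2\le C_0^2N .
$$
If $|\tau|\le C_0\sqrt N$, the sites with $|\tau_i|>C_0/\sqrt\eps$ lie in some
such $B$. On $B$, replace $\sigma_i$ by $0$ and round the other components to
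integers. This moves $\tau$ by $O(\sqrt{\eps N})$. Consequently,
$$
Z_0\le2e^{C\sqrt\eps N}\sum_B\ \sum_{z\text{ integer}}Z_{B,z}.
$$
There are at most $\binom Nm(C/\sqrt\eps)^{dm}\le e^{C\sqrt\eps N}$ terms.
Each $\log Z_{B,z}$ is a $CN$-Lipschitz function of $G$, hence sub-Gaussian
with variance parameter $CN$. It follows that
$$
E\log Z_0\le\max_{B,z}E\log Z_{B,z}+C\eps^{1/4}N .
$$

We have $U_0(O\tau,OGO^T)=U_0(\tau,G)$. So $Z_{B,z}$ and $Z_{B,Oz}$ have the
same law, for every orthogonal transformation $O$ of $\R^B$. Choose $O$ that
sends the $d$ columns of $z$ into the span of the indicators of $d$ disjoint
subsets of $B$, each of size $\lfloor m/d\rfloor$. The entries of $Oz$ are then
at most $|z|/\sqrt{\lfloor m/d\rfloor}\le C/\sqrt\eps$ in modulus. Now release
the spins of $B$, with $\sigma_i=1$ and the other components in a unit cube
around $Oz$. This shows that $Z_L\ge e^{-C\sqrt\eps N}Z_{B,Oz}$ when $L$ is a
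large enough multiple of $\eps^{-1/2}$. For small $\eps$ we get (\ref{box}).
We fix this $L$.

\medskip\noindent\emph{Step 3: bounded interaction.}
Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, equal to the identity on
$[-1,1]$ and constant on $[2,\infty)$. For $\Lambda\ge2L$, the function
$$
\phi(s,y)=\frac\beta2\sum_{a=0}^dc_as^0s^a
-\frac{\Lambda^2}{2\eta^2}\sum_{a=1}^d
\chi\Big(\frac{s^a-y^{a-1}}\Lambda\Big)^2
$$
defines a regular model, with exponent $U$ and Gibbs measure $\nu$. Take a
new small $\eps$. From now on constants may depend on $L$, but not on
$\Lambda$ or $\eps$. On the configurations of this model,
$$
0\le U-U_0\le C\sum_i|y_i|^2\,\mathbf 1_{|y_i|>\Lambda/2}.
$$
As $|y|^2\le CN$, at most $\eps N$ sites contribute when $\Lambda$ is large in
terms of $\eps$. Let $B$ run over the sets of $\lceil\eps N\rceil$ sites, and
write $y_B=(y_i)_{i\in B}$. Then
\begin{equation}\label{KL}
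D(\nu|\nu_0)\le\nu(U-U_0)+\log\frac{Z_0}{Z_L}
\le C\,\nu\big(\max_B|y_B|^2\big)+\log\frac{Z_0}{Z_L}.
\end{equation}

We estimate the first term by a cavity argument. Let $\nu_B$ be the Gibbs
measure, on the same configurations, of
$$
U_B=\sum_{i\notin B}\phi\Big(\tau_i,\sum_{j\notin B}G_{ij}\tau_j\Big).
$$
We have $-C(1+|y|^2)\le\phi(s,y)\le C$ and $|\nabla_y\phi|\le C(1+|y|)$.
Removing the spins of $B$ changes the vector of fields by at most
$C\sqrt{\eps N}$. Therefore
\begin{equation}\label{cavity}
-C\sqrt\eps N-C|y_B|^2\le U-U_B\le C\sqrt\eps N .
\end{equation}
Under the unconditioned law $\gamma$, the measure $\nu_B$ is independent of
the rows of $G$ indexed by $B$. For fixed $\tau$, $y_B$ is a function of these
rows. It is a centered Gaussian vector of dimension $O(\eps N)$, whose
covariance has norm at most $C$. Thus $E\nu_B(e^{c|y_B|^2})\le e^{C\eps N}$.
By Markov's inequality, with probability tending to one,
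$$
\sum_B\nu_B\big(e^{c|y_B|^2}\big)\le e^{C\sqrt\eps N}.
$$
On this event $\nu_B(|y_B|^2)\le C\sqrt\eps N$ for every $B$. Then
(\ref{cavity}) and Jensen's inequality give $\nu\le e^{C\sqrt\eps N}\nu_B$.
Hence $\sum_B\nu(e^{c|y_B|^2})\le e^{C\sqrt\eps N}$, and so
$\nu(\max_B|y_B|^2)\le C\sqrt\eps N$.

Choose $\eps$, and then $\Lambda$, so that the first term in (\ref{KL}) is at
most $\delta N$. Relative entropy decreases when we pass to marginals, so
Step 1 gives $D(\mu_G|\pi_{\psi(G)})\le D(\nu|\nu_0)+\delta N$. With
(\ref{box}), the Lemma follows.
\end{proof}

\subsection{End of the proof}

We can now prove Lemma \ref{comparison}. Let first $\beta<\infty$, and take
the regular model of Lemma \ref{approx}. For any probability $\mu$ on the cube
and any symmetric $M,M'$, the Gibbs variational principle gives
$$
F(M)\ge F(M')-\frac{D(\mu|\pi_{M'})}{\beta N}
+\frac1{2N}\tr\big[(\mu(\sigma\sigma^T)-\mathrm{Id})(M-M')\big].
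$$
Choose $M=T(G)$, $M'=\psi(G')$ and $\mu=\mu_{G'}$. The matrix $V-\mathrm{Id}$
has trace norm at most $2N$, and $E\tr(T-\bar T)=0$. Hence
\begin{align*}
EF(T(G))\ge{}&EF(\psi(G))-3\delta/\beta-o(1)+\tfrac12(P_\rho V,T-\bar T)\\
&-E\|\bar T(G)-\psi(G)\|-E\|\psi(G)-\psi(G')\| .
\end{align*}
The pairing tends to zero by Lemma \ref{blind}, and the next term by
hypothesis. The upper limit in $N$ of $E\|\psi(G)-\psi(G')\|$ tends to zero as
$\rho\to1$. Indeed, $G-G'$ has the law of $\sqrt{2-2\rho}\,G$, and $\psi$ is
bounded and is a uniform limit of polynomials on $[-3,3]$. Letting
$N\to\infty$, $\rho\to1$ and $\delta\to0$, in this order, we obtain the claim.

The hypotheses of Lemma \ref{comparison} do not involve $\beta$. So the case
$\beta=\infty$ follows by uniform approximation. This completes the proofs of
Theorems \ref{tail}, \ref{limit} and \ref{structure}.

\section{Existence of the limit in other settings}

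\subsection{External field}

On the scale $N^2$ a uniform field can be screened at no cost. Fix $k>0$, and
let $v_{ij}=k/\sqrt N$ for $i<j$, so that $|v|^2\le k^2N/2$. Replacing $J$ by
$J-v$ adds $-k(Nm^2-1)/2$ to $-H_N$, where $m$ is the magnetization per site.
Since $hm-km^2/2\le h^2/2k$, we have
$$
X_N(h;J-v)\le X_N(0;J)+b,\qquad b=\frac{h^2}{2k}+\frac k{2N}.
$$
On the other hand, spin flip symmetry gives $X_N(h;J)\ge X_N(0;J)$. For every
nonincreasing $g\ge0$ it follows that
$$
Eg(X_N(0))\ge Eg(X_N(h))\ge E\big[g(X_N(0)+b)\,e^{v\cdot J-|v|^2/2}\big]
\ge e^{-k^2N/4}\,Eg(X_N(0)+b).
$$
The second inequality is a translation of the Gaussian measure. The third is
Jensen's inequality: by gauge invariance, $J$ is centered under the weight
$g(X_N(0)+b)$. Taking $g(t)=e^{-nNt}$, we find
$$
0\le A_N(n,h)-A_N(n,0)\le b+k^2/4n .
$$
We can also take for $g$ the indicator of $(-\infty,x]$, and use the
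continuity of $\cJ$. In both cases we let $N\to\infty$ and then $k\to\infty$,
and arrive at the following.

\begin{theorem}\label{field}
Let $0<\beta\le\infty$ and $h\in\R$. For every $x>x_0$,
$$
\lim_{N\to\infty}N^{-2}\log\PP(X_N(h)\le x)=-\cJ(x).
$$
Moreover, $A_N(n_N,h)-A(n_N/N)\to0$ for every sequence $n_N\to\infty$.
\end{theorem}

\subsection{Dependent couplings}

Let now the couplings have any joint law $\nu$ whose entropy relative to the
Gaussian law is at most $\kappa N^2$, with $\kappa>0$. The entropy inequality
gives $E_\nu X_N(h)\ge A_N(sN,h)-\kappa/s$ for all $s>0$. Since
$I(\iota)<\kappa$, Lagrange duality applies, and
$$
\sup_{s>0}\{A(s)-\kappa/s\}
=\min\{\cP(\psi):\psi\in\cC,\ I(\psi)\le\kappa\}.
$$
Conversely, let $x$ exceed this minimum. Mixing a minimizer with a small
proportion of $\iota$ shows that $\cJ(x)<\kappa$. By Theorem \ref{field}, the
Gaussian law conditioned on $X_N(h)\le x$ is then admissible for large $N$.
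Thus the least favorable quenched average also has a thermodynamic limit.

\begin{theorem}
For $0<\beta\le\infty$, $h\in\R$ and $\kappa>0$,
$$
\lim_{N\to\infty}\ \inf_\nu E_\nu X_N(h)
=\min\{\cP(\psi):\psi\in\cC,\ I(\psi)\le\kappa\},
$$
where $\nu$ runs over the laws of $(J_{ij})_{i<j}$ whose entropy relative to
the standard Gaussian law is at most $\kappa N^2$.
\end{theorem}

\section{Conclusions and outlook}

The thermodynamic limit of the Gaussian SK model persists when the disorder is
tilted by an extensive negative power of the partition function. To leading
order, the samples selected in this way differ from typical ones only through
a deformation of their spectrum, which solves a convex problem.

We have not studied the behavior of $\cJ$ near $a(0)$, where Parisi and Rizzo
\cite{PR} predict the exponent $12/5$ in the glassy phase. The rotation
invariance of the Gaussian law is essential to our argument, which therefore
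does not give the rate for independent couplings of other distributions.

\end{document}
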